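\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{#1}\par\nobreak}
\newcommand{\subhead}[1]{\par\smallskip\noindent{\bf #1}\par\nobreak}

\begin{document}
\title{Spurious memories built from Gaussian integers in the phase oscillator
network and the classical XY model with associative memory type interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the classical XY model and the phase oscillator network with a symmetric
one-humped frequency distribution, both storing $p$ uncorrelated binary patterns by
the Hebb rule. The system size is sent to infinity first. A solution is called
stable if it is a local minimum of the mean-field potential, which for the
oscillators excludes growing linear modes. We ask whether there are stable solutions
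other than the known continuous solution. We prove that there are none for $p\le4$,
and that there are some for every $p\ge6$ at weak noise. If the temperature, or the
frequency width, is at most $1/p$, their number is at least
$\exp[(\ln2-o(1))\,p\ln p/\ln\ln p]$. These solutions are built from Gaussian
integers of equal norm. We also find how small the largest overlap of a stable
solution can be, over all $p$. At weak noise the answer is asymptotic to
$\pi j_1T/\ln(1/T)$ for the XY model, where $j_1$ is the first zero of the Bessel
function $J_0$, and to $\pi\sigma/\sqrt{2\ln(1/\sigma)}$ for Gaussian frequencies.
Under the known correspondence $T=\sqrt{2/\pi}\,\sigma$, the ratio of the two diverges.
\end{abstract}
\maketitle

A network which stores patterns by the Hebb rule usually acquires stable states that
were never stored. For Ising spins, Amit, Gutfreund and Sompolinsky found that
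symmetric mixtures of an odd number of patterns are stable at low temperature, which
gives of order $3^p$ spurious memories for $p$ patterns~\cite{ags}. Further families
were constructed rigorously by Gayrard~\cite{gayrard}. For continuous variables the
known results point the other way. Symmetric mixtures are largely suppressed in
analog networks~\cite{roudi}, and they are unstable for vector spins storing
vector-valued patterns~\cite{nicoletti}.

For XY spins storing binary patterns, Kimoto, Uezu and Okada found that any two
patterns are joined by an arc of solutions, the continuous solution~\cite{kuo}.
Yoshida, Kimoto and Uezu analyzed the solutions and their stabilities for $p=2$ and
$3$~\cite{yku}. Uezu, Kimoto, Kiyokawa and Okada showed that the self-consistent
equations (SCEs) of the phase oscillator network and the saddle point equations
(SPEs) of the XY model differ only in a decreasing kernel, so that the oscillators
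have the continuous solution too~\cite{ukko}. In both models the mixtures familiar
from the Ising case are unstable, because one overlap can turn in the complex plane.
It is then natural to ask whether the continuous solution is the only stable one.

In this paper we show that this is so for up to four patterns, and fails from six
patterns on when the noise is weak. For many patterns we construct superexponentially
many stable solutions, in which the complex overlaps sit near the points of a square
lattice that lie on one circle. We then prove that lattice solutions are
asymptotically the worst possible memories, in the sense that no stable solution has
a smaller largest overlap. This quantity is governed by the tail of a Fourier
transform of the kernel, and it separates the two models. We know of no earlier
stable spurious solution of these models for uncorrelated patterns.

\head{Phase oscillator network}
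The phases obey
\begin{equation}
d\phi_j/dt=\omega_j+\sum_{l=1}^N J_{jl}\sin(\phi_l-\phi_j).
\end{equation}
The natural frequencies are independent of the patterns and have the density
$g(\omega)=g_1(\omega/\sigma)/\sigma$. Here $g_1$ is a fixed probability density
which is continuous, even, and strictly decreasing for $\omega\ge0$. Consider
oscillators in a constant field of modulus $x$, with the synchronized ones at their
stable phases. Their mean of $e^{i\phi}$ points along the field and has modulus
$M(x)=xu(x)$, where~\cite{ukko}
\begin{equation}
u(x)=\int_{-\pi/2}^{\pi/2}g(x\sin\psi)\cos^2\psi\,d\psi,\qquad
M'(x)=\int_{-\pi/2}^{\pi/2}g(x\sin\psi)\sin^2\psi\,d\psi. \label{uosc}
\end{equation}

\head{XY model}
The Hamiltonian is $H=-\sum_{j<l}J_{jl}\cos(\phi_j-\phi_l)$ and the temperature is
$T$. The corresponding response is
\begin{equation}
M(x)=xu(x)=\frac{I_1(x/T)}{I_0(x/T)}=\sum_{l\ge1}\frac{2Tx}{x^2+T^2j_l^2},\label{uxy}
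\end{equation}
where $j_1=2.4048\ldots<j_2<\cdots$ are the positive zeros of $J_0$~\cite{watson}.

We write $\varepsilon$ for the noise strength, $T$ or $\sigma$. In both models the
kernel $u$ decreases strictly to $0$. Moreover $M$ is $C^1$, $0\le M\le1$, $M'\ge0$,
$M'(0)=u(0)$, and $M(x)\to1$ for each $x>0$ as $\varepsilon\to0$.

\head{Interaction, order parameters and potential}
We take $J_{jl}=N^{-1}\sum_{\mu=1}^p\xi_j^\mu\xi_l^\mu$ with independent unbiased
signs $\xi_j^\mu$, and let $N\to\infty$ at fixed $p$. The order parameters are the
overlaps $Q_\mu=N^{-1}\sum_j\xi_j^\mu e^{i\phi_j}$. We identify $\mathbb C$ with
$\mathbb R^2$, regard $Q$ also as a real $p\times2$ matrix, and write $|\cdot|$ for
Euclidean norms. Let $\bra\cdot\ket$ be the uniform average over
$\xi\in\{\pm1\}^p$, and let $S=\sum_\mu\xi^\mu Q_\mu$ be the local field. The SCEs
and SPEs read~\cite{ukko}
\begin{equation}
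Q_\mu=\bra\xi^\mu u(|S|)S\ket. \label{sce}
\end{equation}
Their solutions are the critical points of
\begin{equation}
F(Q)=\tfrac12|Q|^2-\bra\Phi(|S|)\ket,\qquad \Phi(x)=\int_0^xM(y)\,dy.
\end{equation}
For the XY model, $F$ is the free energy per spin. It is invariant under the group
$O(2)$ acting on all overlaps at once, and under permutations and sign changes of
the $Q_\mu$. For a variation $V$ put $W=\sum_\mu\xi^\mu V_\mu$, and let
$W_\parallel$, $W_\perp$ be its components along and across $S$ (any frame will do
if $S=0$). Then
\begin{equation}
F''[V]=|V|^2-\bra M'(|S|)W_\parallel^2+u(|S|)W_\perp^2\ket. \label{hess}
\end{equation}
We call a solution \emph{stable} if it is a local minimum of $F$, and
\emph{unstable} if $F''[V]<0$ for some $V$.

Equation (\ref{sce}) implies
\begin{equation}
\bra u(|S|)|S|^2\ket=\bra|S|^2\ket=|Q|^2. \label{virial}
\end{equation}
Thus $Q=0$ is the only solution if $u(0)\le1$. From now on we assume $u(0)>1$, and
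define $R$ by $u(R)=1$. Since $F=\bra|S|^2/2-\Phi(|S|)\ket$, the global minima are
the points with $|S|\equiv R$. Equivalently, $|Q|=R$ and $Q_\mu\cdot Q_\nu=0$ for
$\mu\ne\nu$. This is the continuous solution, which contains the patterns
themselves. Any other stable solution is called \emph{spurious}.

\subhead{Meaning of stability for the oscillators}
We check that the linearized oscillator network has a mode $e^{\lambda t}$ with
${\rm Re}\,\lambda>0$ exactly when the solution is unstable in the above sense. For
the uniform interaction this is due to Mirollo and Strogatz~\cite{ms}, and we use
their response functions. In a field of modulus $A$, the responses along and across
the field are (see also Eq.~(4) and Sec.~6.1 of Ref.~\cite{dfg})
\begin{equation}
\Gamma_{\parallel,\perp}(\lambda)=\frac12\int\frac{1\mp b^2}{\lambda+\kappa}\,
g(\omega)\,d\omega,\qquad \kappa=\sqrt{A^2-\omega^2},\quad b=\frac{\kappa+i\omega}{A}.
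\end{equation}
The branch has ${\rm Re}\,\kappa>0$ for ${\rm Im}\,\omega>0$, and $b=0$ if $A=0$. A
growing mode is a root of $\det(1-\mathcal X(\lambda))=0$, where
$\mathcal X(\lambda)$ is the matrix of the form
$\bra\Gamma_\parallel W_\parallel^2+\Gamma_\perp W_\perp^2\ket$ with $A=|S|$.

The density $g$ is a positive superposition of indicator functions of intervals
$[-\gamma,\gamma]$. For one such function with $\gamma\le A$,
\[
\Gamma_\parallel=\frac1{A^2}\int_{-\gamma}^\gamma\frac{\omega^2\,d\omega}{\lambda+\kappa},
\qquad
\Gamma_\perp=\frac1{A^2}\int_{-\gamma}^\gamma\frac{\kappa^2\,d\omega}{\lambda+\kappa}.
\]
For $\gamma\to\infty$, deforming the contour to a semicircle gives
$\Gamma_{\parallel,\perp}\to\pi/2$. Subtracting the part $|\omega|>\gamma$, we obtain
for $\gamma>A$
\[
\Gamma_{\parallel,\perp}=\int_0^\infty f_{\parallel,\perp}(\nu)
\frac{\lambda\,d\nu}{\lambda^2+\nu^2}.
\]
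Here $f_{\parallel,\perp}=1$ for $\nu^2<\gamma^2-A^2$. Beyond this point
$f_\parallel=1-2y/(1+y)$ and $f_\perp=1-2y^2/(1+y)$, with
$y=\nu/\sqrt{\nu^2+A^2}$. Both functions are nonincreasing and tend to $0$, so
$\Gamma_{\parallel,\perp}$ are positive superpositions of $\arctan(\nu/\lambda)$.

It follows that ${\rm Im}\,\Gamma_{\parallel,\perp}$ has the sign opposite to
${\rm Im}\,\lambda$ when ${\rm Re}\,\lambda>0$, so all roots there are real. On
$\lambda>0$, $\Gamma_\parallel$ and $\Gamma_\perp$ decrease strictly to $0$, and by
(\ref{uosc}) they start from $M'(A)$ and $u(A)$. Hence there is a root if and only
if (\ref{hess}) takes a negative value.

\subhead{Results}
The following statements hold for the XY model and for the oscillator network.

{\bf (I)} \emph{A solution with at most four nonzero overlaps either belongs to the
continuous solution or is unstable. In particular there is no spurious solution for
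$p\le4$. For each $p\ge6$, spurious solutions exist for all sufficiently small
$\varepsilon$.}

{\bf (II)} \emph{Fix $\theta\in(1/2,1]$. As $p\to\infty$, uniformly in
$0<\varepsilon\le p^{-\theta}$, the number $\mathcal N$ of spurious solutions modulo
$O(2)$ satisfies}
\begin{equation}
\ln\mathcal N\ge\bigl((2\theta-1)\ln2-o(1)\bigr)\frac{p\ln p}{\ln\ln p}.\label{count}
\end{equation}

{\bf (III)} \emph{Let $a_*(\varepsilon)$ be the infimum of $\max_\mu|Q_\mu|$ over
all $p$ and all stable solutions. As $\varepsilon\to0$,}
\begin{equation}
a_*\sim\begin{cases}
\pi j_1T/\ln(1/T), & \text{XY model},\\
\pi\sigma/\sqrt{2\ln(1/\sigma)}, & \text{Gaussian $g$ with standard deviation $\sigma$},\\
\pi\sigma/\ln(1/\sigma), & \text{Lorentzian $g$ with half width $\sigma$}.
\end{cases}\label{astar}
\end{equation}

\head{Solutions with few patterns}
\subhead{At most four patterns}
The solution $Q=0$ is unstable because $u(0)>1$. Let $Q\ne0$ be a solution outside
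the continuous solution. By (\ref{virial}), $|S|$ is not constant. Define
\begin{equation}
B_{\mu\nu}=\bra u(|S|)\xi^\mu\xi^\nu\ket-\delta_{\mu\nu}.
\end{equation}
Equation (\ref{sce}) says that $BQ=0$. Since $u$ decreases strictly,
$\bra u|S|^2\ket<\bra u\ket\bra|S|^2\ket$. By (\ref{virial}), the common diagonal
entry $B_0=\bra u\ket-1$ is therefore positive. Equation (\ref{hess}) gives
\begin{equation}
F''[V]=-\tr V^TBV\qquad\text{if }W\cdot S=0\text{ for all }\xi. \label{flat}
\end{equation}
If all $Q_\mu$ lie on one line through $0$, take $V_1$ to be a unit normal to that
line and the other $V_\mu$ zero. Then $F''[V]=-B_0<0$. This disposes of the Ising
type mixtures for every $p$.

Now let $Q$ have rank two and at most four nonzero overlaps. We keep $r=\min(p,4)$
indices, including those of the nonzero overlaps. The range of $B$ lies in
$\mathcal K=\ker Q^T$, which has dimension $r-2$. Since $B\ne0$, $r$ is $3$ or $4$.

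Choose a diagonal matrix $D\ne0$ whose quadratic form vanishes on $\mathcal K$. This
is possible, since it imposes one linear condition for $r=3$ and three for $r=4$.
Then $B_0\tr D=\tr BD=0$. With $\Pi$ the orthogonal projection onto
$\mathcal K^\perp$ and $V=(1-\Pi/2)DQ(Q^TQ)^{-1}$, we have
\begin{equation}
D=QV^T+VQ^T,\qquad\text{so that}\quad Dx=QV^Tx\quad\text{for }x\in\mathcal K.\label{DV}
\end{equation}
Hence $2W\cdot S=\xi^TD\xi=\tr D=0$, and (\ref{flat}) applies. It remains to show
that $\tr V^TBV>0$ for a suitable $D$.

Suppose that $B$ is positive semidefinite. If $\tr V^TBV=0$, then $V^TB=0$, and
$DB=0$ by (\ref{DV}). The diagonal of $DB$ gives $D=0$, a contradiction.

Otherwise $B$ is indefinite and $r=4$. Then $B=\frac12B_0(xy^T+yx^T)$, where $x$ and
$y$ span $\mathcal K$ and $x_\mu y_\mu=1$. After sign changes and a permutation we
may assume $0<x_1\le\cdots\le x_4$. Put $e=V^Tx$, $f=V^Ty$ and $t_\mu=x_\mu^2$. Then
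$\tr V^TBV=B_0\,e\cdot f$, and the conditions on $D$ are
$\sum_\mu D_\mu t_\mu^l=0$ for $l=-1,0,1$.

If $t_\mu=t_\nu$ for some $\mu\ne\nu$, take $D_\mu=1$, $D_\nu=-1$ and the other
entries zero. Then $Dx=t_\mu Dy\ne0$, so $e=t_\mu f\ne0$ and $e\cdot f>0$.

If the $t_\mu$ are distinct, take $D_\mu=t_\mu/\prod_{\nu\ne\mu}(t_\mu-t_\nu)$. The
signs of these entries alternate. By (\ref{DV}), $Q_\mu\cdot e=D_\mu x_\mu$ and
$Q_\mu\cdot f=D_\mu y_\mu$. Suppose that $e\cdot f\le0$. Then the four vectors
${\rm sgn}(D_\mu)Q_\mu$ lie in an open sector of angle at most $\pi/2$, so their
mutual inner products are positive. Thus $|S|$ is strictly larger at
$\xi=(+,-,+,-)$ than at $\xi'=(+,+,-,-)$. On the other hand, $u(|S|)$ is an even
function of four signs, so it has the form
\[
u(|S|)=\bra u\ket+\sum_{\mu<\nu}B_{\mu\nu}\xi^\mu\xi^\nu
+{\rm const}\cdot\xi^1\xi^2\xi^3\xi^4 .
\]
Its value at $\xi$ minus its value at $\xi'$ is $2(B_{13}-B_{12}+B_{24}-B_{34})$.
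This is positive, because $B_{\mu\nu}=B_0\cosh\ln(x_\mu/x_\nu)$. That contradicts
the decrease of $u$. Hence $e\cdot f>0$, and $Q$ is unstable in all cases.

\subhead{Six patterns}
First let $\varepsilon=0$, so that $\Phi(x)=x$. Put $X=\xi^1+\xi^2+\xi^3$,
$Y=\xi^4+\xi^5+\xi^6$, and
\begin{equation}
Q=a(1,1,1,i,i,i,0,\ldots,0),\qquad
a=\frac{\bra\sqrt{X^2+Y^2}\,\ket}{6}=\frac{2\sqrt2+\sqrt{10}}{16}>2^{-3/2}.\label{six}
\end{equation}
The field $S=a(X+iY)$ never vanishes, so $F$ is smooth near $Q$. By symmetry, $Q$
solves (\ref{sce}).

Split $V$ into a part constant on each triple, a part with zero sum on the first
triple, a similar part on the second triple, and a part on the indices $\mu>6$.
Given $X$ and $Y$, the contribution of the first part to $W$ is fixed, and the other
three contributions are independent with mean zero. So $F''$ has no cross terms.

For the second part, $W=0$ if $|X|=3$. If $X=\pm1$, then $W=\mp2V_\mu$ with $\mu$
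uniform in $\{1,2,3\}$. Using the symmetry $Y\to-Y$ and $Y^2\ge1$, we get
\[
\bra W_\perp^2/|S|\ket\le a^{-1}\bra Y^2(1+Y^2)^{-3/2}\ket|V|^2\le2^{-3/2}a^{-1}|V|^2.
\]
The third part is the same. For the fourth part,
$\bra W_\perp^2/|S|\ket=\frac12\bra1/|S|\ket|V|^2$ obeys the same bound. By
(\ref{six}), $F''$ is positive on these three parts.

For the first part, $BV=0$, so $F''[V]=\bra W_\parallel^2/|S|\ket$. Here $W$ is a
real linear function of $S$, and $S$ takes more than two directions. Thus $F''$
vanishes only for a global rotation.

Consequently $Q$ is a strict local minimum modulo rotation. As $\varepsilon\to0$,
$F$ converges uniformly on bounded sets, so a local minimum persists near $Q$. This
completes the proof of (I).

\head{Fourier representation of the kernels}
In both models,
\begin{equation}
M'(x)+u(x)=\int_0^\infty\Psi(\varepsilon k)J_0(kx)\,dk,\qquad
\Psi(\tau)=\begin{cases}
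\int g_1(\omega)\cos(\omega\tau)\,d\omega, & \text{oscillator},\\
2\tau^2\sum_l j_lK_1(j_l\tau), & \text{XY model}.
\end{cases}\label{Psi}
\end{equation}
The first case follows from (\ref{uosc}) and
$\int_{-\pi/2}^{\pi/2}\cos(y\sin\psi)d\psi=\pi J_0(y)$. The second follows from
(\ref{uxy}) and $\int_0^\infty\tau^2K_1(j\tau)J_0(x\tau)d\tau=2j/(x^2+j^2)^2$
\cite{watson}. Since $M'+u=(x\Phi')'/x$, two integrations give
$\Phi(x)=\int_0^\infty\Psi(\varepsilon k)(1-J_0(kx))k^{-2}dk$. If $\Psi$ is not
integrable, we smooth $g$ by a Gaussian and pass to the limit in this last formula.
Therefore
\begin{equation}
F(Q)=\frac{|Q|^2}2-\int_{\mathbb R^2}(1-\chi_Q)\,w\,d^2k,\quad
\chi_Q(k)=\prod_\mu\cos(k\cdot Q_\mu),\quad
w(k)=\frac{\Psi(\varepsilon|k|)}{2\pi|k|^3}.\label{fourier}
\end{equation}
The function $\Psi$ is bounded and continuous, and $\Psi(0+)=1$. For the XY model,
the last property follows from $j_{l+1}-j_l\to\pi$ and
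$\int_0^\infty yK_1(y)dy=\pi/2$.

For (III) we use only the condition
\begin{equation}
\Psi>0,\qquad-\Psi'(\tau)/\Psi(\tau)\sim\alpha c_0\tau^{\alpha-1}
\quad(\tau\to\infty),\label{decay}
\end{equation}
with constants $\alpha,c_0>0$. Under it we shall prove
\begin{equation}
a_*(\varepsilon)\sim a_\varepsilon\equiv
\pi\varepsilon\bigl(c_0/\ln(1/\varepsilon)\bigr)^{1/\alpha}.\label{aeps}
\end{equation}
The three cases of (\ref{astar}) are $(\alpha,c_0)=(1,j_1)$, $(2,1/2)$ and $(1,1)$.

We need one estimate in the manner of Hal\'asz~\cite{halasz}. Put
$\Lambda_Q(k)=\sum_\mu\sin^2(k\cdot Q_\mu)$, so that $|\chi_Q|\le e^{-\Lambda_Q/2}$.
The function $\sqrt{\Lambda_Q}$ is even and subadditive. If $k'$ minimizes it on a
compact set $E$, then $\Lambda_Q(k-k')\le4\Lambda_Q(k)$ for $k\in E$. Hence
\begin{equation}
\int_Ee^{-\Lambda_Q/4}\,d^2k\le\int_{E-E}e^{-\Lambda_Q/16}\,d^2k.\label{shift}
\end{equation}
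Below, $c$ and $C$ denote positive constants independent of $p$ and $\varepsilon$.

\head{Lattice solutions}
When the overlaps lie on a square lattice of spacing $h$, $\chi_Q$ has peaks on the
reciprocal lattice, and these can form a well of depth of order $h^3$ in $F$. The
central peak exerts a competing force. On overlaps of equal modulus this force is, to
leading order, a common dilation, which can be absorbed in $h$. This is why we use
lattice points on a circle.

Call $\zeta\in\mathbb Z[i]$ primitive if it is coprime to $\bar\zeta$. Let
$P\equiv2\pmod4$ and $p\ge P$. Let $z\in\mathbb Z[i]^p$ consist of $(P-2)/4$
quadruples $(\zeta,i\zeta,\bar\zeta,i\bar\zeta)$, one pair $(\zeta,i\zeta)$, and
$p-P$ zeros. The number $\zeta$ may vary from group to group, but it is always
primitive and has the same norm $|\zeta|^2=n$. Put $L=\ln P$ and
$h_0=\sqrt{\pi/(4nP)}$. We prove the following statement.

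{\bf (L)} \emph{Consider a sequence of such data with $P\to\infty$,
$\varepsilon\to0$ and $n\le P/L^2$. Assume either that}

(a) \emph{$\varepsilon/h_0\to0$, or that}

(b) \emph{$n=1$, condition (\ref{decay}) holds, and
$h_0\sim(1+\eta)a_\varepsilon$ for a fixed $\eta>0$.}

\noindent\emph{Fix $\rho\in(0,1/4]$. Then, for all late terms of the sequence, there
is a stable solution $Q$ with $|Q-hz|<\rho h$, where $h\sim h_0$.}

We write $Q^0=hz$ and $Q=Q^0+h\delta$ with $|\delta|\le\rho$. The pairing of $\zeta$
with $i\zeta$ gives $(Q^0)^TQ^0=s\,{\rm Id}$ with $s=nPh^2/2$, and each nonzero
overlap has $|Q^0_\mu|^2=2s/P$. Up to a constant, $F=F_1+F_2$, where
\begin{equation}
F_1=\frac{|Q|^2}{2}-\int_{|k|\le L}(1-\chi_Q)w\,d^2k,\qquad
F_2=\int_{|k|>L}\chi_Qw\,d^2k.
\end{equation}

\subhead{The central peak}
Let $s$ range over a fixed small neighborhood of $\pi/8$. In both cases
$\varepsilon L\to0$, so $\Psi(\varepsilon|k|)\to1$ uniformly on $|k|\le L$. Also
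$hP\ge cL$. Write $[f]=\int_{|k|\le L}f\chi_{Q^0}w\,d^2k$ and
$Y=Q^TQ-s\,{\rm Id}=O(h)$.

On this disc all angles $k\cdot Q_\mu$ are $O(L/\sqrt P)$. Expanding $\ln\cos$, we
find $\chi_{Q^0}=e^{-s|k|^2/2}(1+O(|k|^4/P))$ and $\chi_Q=\chi_{Q^0}e^{-X}$, where
\begin{equation}
X=\frac12k^TYk+\frac h3\sum_\mu(k\cdot Q^0_\mu)^3(k\cdot\delta_\mu)
+O\Bigl(\frac{|k|^4h^2}{P}+\frac{|k|^6h}{P^2}\Bigr).\label{X}
\end{equation}
The second term is $O(|k|^4h/P)$, and $X\to0$ uniformly. Since $h/P^2=O(h^2/P)$, we
obtain
\begin{equation}
F_1(Q)-F_1(Q^0)\ge\tfrac12\tr Y-[X]+\tfrac14[X^2],\qquad
[X^2]\ge c|Y|^2-Ch^2/P.\label{conv}
\end{equation}

We now compute $[X]$. The function $\chi_{Q^0}$ is invariant under $k\to ik$, so
$[k^TYk]=\frac12[|k|^2]\tr Y$. In the second term of (\ref{X}) we may replace
$\chi_{Q^0}$ by $e^{-s|k|^2/2}$, with an error $O(h/P^2)$. The angular average of
$(k\cdot Q^0_\mu)^3k$ is $\frac38|k|^4|Q^0_\mu|^2Q^0_\mu$, which equals
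$(3s/4P)|k|^4Q^0_\mu$ for every $\mu$. This is where the equal norms are used. Since
$h\sum_\mu Q^0_\mu\cdot\delta_\mu=\frac12\tr Y+O(h^2)$, we get
\[
[X]=\tfrac12\Theta(s)\tr Y+O(h^2/P),\qquad
\Theta(s)=\frac{[|k|^2]}2+\frac s{4P}\int_{|k|\le L}|k|^4e^{-s|k|^2/2}w\,d^2k.
\]
The function $\Theta$ is continuous and tends to $\sqrt{\pi/(8s)}$. Hence we can
choose $s\to\pi/8$ with $\Theta(s)=1$. This fixes $h\sim h_0$, and (\ref{conv})
becomes
\begin{equation}
F_1(Q)-F_1(Q^0)\ge c|Y|^2-Ch^2/P.\label{F1}
\end{equation}

\subhead{The other peaks}
Put $\Psi_h=\Psi(\pi\varepsilon/h)$. For fixed $m\in\mathbb Z^2\setminus\{0\}$ and
bounded $q$, we have
\begin{equation}
\Psi_hhP\to\infty,\qquad
\sup_{|k|\ge\pi/h-L}|\Psi(\varepsilon|k|)|\le C\Psi_h,\qquad
\frac{\Psi(\varepsilon|\pi m/h+q|)}{\Psi_h}\to\gamma_m.\label{weights}
\end{equation}
In case (a) this is immediate, with $\gamma_m=1$. In case (b), condition
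(\ref{decay}) gives $\Psi_h=\varepsilon^{(1+\eta)^{-\alpha}+o(1)}$, while
$hP=\varepsilon^{-1+o(1)}$. It also shows that $\Psi$ is eventually decreasing, and
that $\ln\Psi$ changes by $o(1)$ within a distance $\varepsilon L$ of
$\pi\varepsilon/h$. Thus (\ref{weights}) holds with $\gamma_m=1$ for $|m|=1$ and
$\gamma_m=0$ otherwise.

Let $d(k)$ be the distance from $k$ to $(\pi/h)\mathbb Z^2$. We claim that
\begin{equation}
\Lambda_Q(k)\ge c\min(d(k)^2,L^2)-h^2|k|^2.\label{Lam}
\end{equation}
Put $y=h\bar k/\pi$. For a given quadruple, let $\nu$ and $\nu'$ be Gaussian
integers nearest to $y\zeta$ and $y\bar\zeta$. The quadruple contributes at least
$4|y\zeta-\nu|^2+4|y\bar\zeta-\nu'|^2$ to $\Lambda_{Q^0}$. If this is less than
$1/n$, then $|\nu\bar\zeta-\nu'\zeta|<1$, so $\nu\bar\zeta=\nu'\zeta$. By
primitivity $\zeta$ divides $\nu$, and therefore
$|y\zeta-\nu|\ge\sqrt n\,hd(k)/\pi$. Summing over the quadruples gives
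$\Lambda_{Q^0}\ge c\min(d^2,P/n)$. Finally,
$\sqrt{\Lambda_{Q^0}}\le\sqrt{\Lambda_Q}+h|k|$, and (\ref{Lam}) follows.

By (\ref{Lam}), the region $L<|k|<\pi/h-L$ contributes
$O(e^{-cL^2})=o(\Psi_hh^3)$ to $F_2$. We divide the rest among the squares $E_m$ of
side $\pi/h$ centered at $\pi m/h$, $m\ne0$. Equations (\ref{shift}) and (\ref{Lam})
give $\int_{E_m}|\chi_Q|\,d^2k\le C$, uniformly in $m$. Hence $E_m$ contributes at
most $C\Psi_hh^3|m|^{-3}$ in absolute value. This bound is summable, so
\begin{equation}
|F_2(Q)|\le C\Psi_hh^3.\label{F2bound}
\end{equation}

To evaluate the contribution of $E_m$, note that a primitive $\zeta$ has odd norm,
so $\zeta+i\zeta\equiv1+i\pmod2$. There are $P/2$ such pairs, and $P/2$ is odd. Thus
$\sum_\mu z_\mu\equiv1+i\pmod 2$, and
\begin{equation}
\chi_Q(\pi m/h+q)=(-1)^{m_1+m_2}\prod_\mu\cos(\pi m\cdot\delta_\mu+q\cdot Q_\mu).
\label{peak}
\end{equation}
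Suppose now that
\begin{equation}
(Q^0)^T\delta\to0.\label{orth}
\end{equation}
Then, for fixed $m$ and bounded $q$, the product in (\ref{peak}) equals
$e^{-s|q|^2/2}\prod_\mu\cos(\pi m\cdot\delta_\mu)+o(1)$. Indeed, at most $P^{1/4}$
indices have $|\delta_\mu|>P^{-1/8}$, and dropping $q\cdot Q_\mu$ for these costs
$O(P^{-1/4})$. For the other indices the angles tend to $0$ uniformly and have a
bounded sum of squares, so each $\cos x$ may be replaced by $e^{-x^2/2}$. The cross
term in the exponent tends to $0$ by (\ref{orth}).

For fixed $m$, large $q$ is controlled by (\ref{Lam}). Integrating over $q$ and
summing over $m$ by dominated convergence, we obtain under (\ref{orth})
\begin{equation}
F_2(Q)=\frac{\Psi_hh^3}{\pi^3s}\bigl(\bra Z(U)\ket+o(1)\bigr),\qquad
Z(x)=\sum_{m\ne0}\gamma_m\frac{(-1)^{m_1+m_2}}{|m|^3}\cos(\pi m\cdot x),\label{F2}
\end{equation}
where $U=\sum_\mu\xi^\mu\delta_\mu$.

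The continuous function $Z$ attains its minimum exactly on $2\mathbb Z^2$. In case
(b) this is clear, since $Z=-2\cos\pi x_1-2\cos\pi x_2$. In case (a),
\[
Z(x)=\frac2{\sqrt\pi}\int_0^\infty\sqrt t\,
\bigl(\vartheta_t(x_1)\vartheta_t(x_2)-1\bigr)dt,
\]
where, by Jacobi's triple product,
\[
\vartheta_t(y)=\sum_{l\in\mathbb Z}(-1)^le^{-tl^2}\cos\pi ly
=\prod_{l\ge1}(1-e^{-2lt})\bigl(1-2e^{-(2l-1)t}\cos\pi y+e^{-(4l-2)t}\bigr).
\]
This function is positive and is smallest exactly at even $y$.

If $|\delta|=\rho$, then $\bra|U|^2\ket=\rho^2$ and $\bra|U|^4\ket\le3\rho^4$. By
the Paley--Zygmund and Chebyshev inequalities, $\rho/2\le|U|\le1$ with probability
at least $3/16-1/16$. Therefore
\begin{equation}
\bra Z(U)\ket\ge Z(0)+c_\rho\qquad(|\delta|=\rho),\label{gap}
\end{equation}
with $c_\rho>0$ independent of $p$.

\subhead{Existence of the minimum}
We fix the global phase by requiring that the $2\times2$ matrix $(Q^0)^T\delta$ be
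symmetric, that is, ${\rm Im}\sum_\mu\overline{Q^0_\mu}Q_\mu=0$. On this slice
$Y=2h(Q^0)^T\delta+O(h^2)$.

Suppose that along a subsequence there are points of the slice with $|\delta|=\rho$
and $F(Q)\le F(Q^0)$. By (\ref{F1}) and (\ref{F2bound}),
$|Y|^2\le C(h^2/P+h^3)=o(h^2)$. So (\ref{orth}) holds. Then (\ref{F1}), (\ref{F2})
and (\ref{gap}) give
\[
F(Q)-F(Q^0)\ge\frac{\Psi_hh^3}{\pi^3s}\bigl(c_\rho-o(1)\bigr)-\frac{Ch^2}{P}.
\]
The right side is eventually positive because $\Psi_hhP\to\infty$, a contradiction.

Thus the minimum of $F$ over the ball $|\delta|\le\rho$ of the slice is attained in
the interior. Every point near this minimizer is brought into the slice by a small
rotation, so it is a local minimum of $F$. This proves (L).

\head{Applications}
\subhead{Number of spurious solutions}
Let $P\le p$ be the largest integer with $P\equiv2\pmod4$. Let $n$ be the product of
the first $t$ primes congruent to $1$ modulo $4$, with $t$ maximal subject to
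$n\le P^{2\theta-1}/L^2$. The prime number theorem for arithmetic progressions gives
$\ln n\sim t\ln t$, and hence
\begin{equation}
t\sim(2\theta-1)\ln p/\ln\ln p.\label{t}
\end{equation}
For $\varepsilon\le p^{-\theta}$ we have $\varepsilon/h_0=O(1/L)$, so case (a) of
(L) applies.

There are $2^{t+2}$ Gaussian integers of norm $n$, and all are primitive. Up to sign
they form $2^{t-1}$ disjoint quadruples. We build $z$ by using these quadruples as
evenly as possible. Each nonzero value then occurs at most
$P/2^{t+1}+2\le P/2^t$ times. So the number of distinct permutations of $z$ is at
least
\[
P!\big/(P/2^t)^P\ge(2^t/e)^P.
\]

Let $Q$ be the solution given by (L) with $\rho=1/4$. It has at least $P$ nonzero
overlaps, so it is spurious, and so are its permutations. After division by $h$,
each permutation of $Q$ is within $1/4$ of the corresponding permutation of $z$, and
its $O(2)$ orbit consists of at most two circles of length $O(\sqrt{nP})$. Only
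$O(P)$ points of $\mathbb Z[i]^p$ lie within $1/4$ of such an orbit, since distinct
lattice points are at least $1$ apart. Thus $\mathcal N\ge c(2^t/e)^P/P$. Together
with (\ref{t}), this proves (II).

\subhead{Smallest value of the largest overlap}
Assume (\ref{decay}). Given $\eta>0$, choose $p=P\equiv2\pmod4$ with
$\sqrt{\pi/(4P)}\sim(1+\eta)a_\varepsilon$, and take $\zeta=1$ throughout. Case (b)
of (L) gives a stable solution with $\max_\mu|Q_\mu|\le(1+\rho)h$. Since $\eta$ and
$\rho$ are arbitrary, $\limsup a_*/a_\varepsilon\le1$.

For the converse, fix $\eta\in(0,1/2)$. Suppose that along a sequence
$\varepsilon\to0$ there are solutions $Q$, with arbitrary $p$, such that $F''\ge0$
and $a\equiv\max_\mu|Q_\mu|\le(1-2\eta)a_\varepsilon$. Since $Q=0$ is unstable, we
may assume $Q_1=a>0$. Equation (\ref{virial}) and $M\le1$ give $|Q|\le1$.

We first show that $Q^TQ\ge c\,{\rm Id}$. Adding (\ref{hess}) for $V=(1,0,\ldots,0)$
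and $V=(i,0,\ldots,0)$ gives $\bra u(|S|)\ket\le2$. For every $x_0>0$ we have
$u(x)\ge M(x_0)/\max(x,x_0)$, and $M(x_0)\to1$. If $Q^TQ$ had a singular limit
point, the central limit theorem would give a centered Gaussian vector $S_\infty$,
supported on a line, for which $1/\max(|S_\infty|,x_0)$ has mean at most $2$ for
all $x_0$. This is impossible, since $1/|S_\infty|$ has infinite mean.

Put $k_*=(1-\eta)\pi/a$ and $\tau=\varepsilon k_*$, and now let $L=\ln(1/a)$. For
$|k|\le k_*$ we have $|k\cdot Q_\mu|\le(1-\eta)\pi$, and hence
$\Lambda_Q(k)\ge c|k|^2$. For $l\ge1$, cover the annulus $lk_*\le|k|\le(l+1)k_*$ by
$O(l)$ compact sets of diameter at most $k_*$, and apply (\ref{shift}) to each.
Since $\tau\to\infty$ and $\Psi$ is eventually decreasing,
\begin{equation}
\int_{|k|>L}|k|^2e^{-\Lambda_Q/4}w\,d^2k
\le Ce^{-cL^2}+Ca\sum_{l\ge1}\Psi(l\tau)=o(a^2).\label{tail}
\end{equation}
To justify the last step, note that the sum is $\exp[-(1+o(1))c_0\tau^\alpha]$. The
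assumption on $a$ gives $\ln(1/\varepsilon)\le\beta c_0\tau^\alpha$ with
$\beta=((1-2\eta)/(1-\eta))^\alpha<1$. Thus
$a=(1-\eta)\pi\varepsilon/\tau\ge\exp[-(\beta+o(1))c_0\tau^\alpha]$, and the sum is
$o(a)$.

We now differentiate (\ref{fourier}) in real directions $V=v\in\mathbb R^p$ with
$|v|\le1$. By the product formula and the Cauchy--Schwarz inequality,
\[
|\partial_v^2\chi_Q|\le C|k|^2(1+\Lambda_Q)e^{-\Lambda_Q/2}\le C|k|^2e^{-\Lambda_Q/4}.
\]
For $v=(1,0,\ldots,0)$ we also have $|\partial_v\chi_Q|\le Ca|k|^2e^{-\Lambda_Q/4}$.
So (\ref{tail}) controls the region $|k|>L$ in both derivatives.

Write $[f]=\int_{|k|\le L}f\chi_Qw\,d^2k$ and $k=(k_1,k_2)$. The weight is positive,
$[|k|^l]$ is bounded for each $l\ge2$, and $[k_1^4]\ge c$. The equation for $Q_1$
reads $a=[k_1\tan(ak_1)]+o(a^3)$, that is,
\begin{equation}
1-[k_1^2]=\tfrac13a^2[k_1^4]+o(a^2).\label{first}
\end{equation}
The second derivative is
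\[
F''[v]=|v|^2\bigl(1-[k_1^2]\bigr)
+\Bigl[k_1^2\Bigl(\sum_\mu v_\mu\tan(k\cdot Q_\mu)\Bigr)^2\Bigr]
-\sum_\mu v_\mu^2\bigl[k_1^2\tan^2(k\cdot Q_\mu)\bigr]+o(a^2).
\]
Take for $v$ the orthogonal projection of $(1,0,\ldots,0)$ onto $\ker Q^T$. Since
$Q^TQ\ge c\,{\rm Id}$, we have $|v|^2=v_1=1-O(a^2)$. Since
$\sum_\mu v_\mu Q_\mu=0$, we have
$\sum_\mu v_\mu\tan(k\cdot Q_\mu)=O(a^2|k|^3)$, so the second term is $O(a^4)$.
Keeping only $\mu=1$ in the third term and using (\ref{first}), we find
\[
F''[v]\le-\tfrac23a^2[k_1^4]+o(a^2)<0.
\]
This contradiction proves (\ref{aeps}), and hence (III).

\medskip
In summary, we asked whether the continuous solution is the only stable solution for
the associative memory type interaction. For $p\le4$ it is, and the proof uses only
the decrease of the kernel, which the two models share. For $p\ge6$ and weak noise
it is not. With many patterns and noise at most $p^{-\theta}$, $\theta>1/2$, the
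representations of an integer as a sum of two squares produce superexponentially
many spurious solutions in both models.

The correspondence $T=\sqrt{2/\pi}\,\sigma$ of Ref.~\cite{ukko} matches the two
kernels at the origin, whereas $a_*$ depends on the tail of $\Psi$. Under this
correspondence, (III) gives
\begin{equation}
\frac{a_*(\text{Gaussian oscillators})}{a_*(\text{XY model})}
\sim\frac{\sqrt{\pi\ln(1/T)}}{2j_1}\to\infty\qquad(T\to0).
\end{equation}
Gaussian natural frequencies thus remove thinly spread mixtures which survive the
corresponding thermal noise.

We have not decided the case $p=5$, and we have no upper bound matching
(\ref{count}). For the oscillator network our stability statements concern linear
modes at $N=\infty$. Nonlinear stability and lifetimes at finite $N$ are not treated
here.

\end{document}
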